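# The Limit Law and Limit Set of Quantile Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile temporal-difference learning (QTD) is known to converge almost surely to a set of fixed points when its step sizes are non-summable and $o(1/\log k)$. This set may be a continuum. We determine where in it the algorithm goes, for every finite Markov decision process and arbitrary reward distributions. If the step sizes vanish and are not square-summable, QTD converges in distribution to a law that depends on neither the initialisation nor the step sizes. We also find the necessary and sufficient step size condition for almost sure convergence to the fixed points. When both conditions hold, the limit points of QTD are almost surely exactly the support of the limit law, which can exclude the fixed point computed by standard quantile dynamic programming. The proof constructs a reflected diffusion on the set of fixed points and shows that QTD tracks the underlying reflection map uniformly in time.

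**Keywords:** distributional reinforcement learning, temporal-difference learning, stochastic approximation, Skorokhod problem, reflected diffusion.

## 1. Introduction

Distributional reinforcement learning is concerned with predicting the whole distribution of an agent's return (Bellemare et al., 2023). Quantile temporal-difference learning (QTD; Dabney et al., 2018) does so by maintaining $m$ quantile estimates at each state. It has been used in systems for balloon navigation (Bellemare et al., 2020) and simulated racing (Wurman et al., 2022).

The basic guarantee for QTD is Theorem 8 of Rowland et al. (2024). If $\sum_k\alpha_k=\infty$ and $\alpha_k=o(1/\log k)$, the iterates converge almost surely to the set $\Lambda$ of fixed points of a family of dynamic programming operators. In one of their simulations, QTD appears to wander randomly over $\Lambda$, and the theorem does not say which fixed points are approached or how often. Later work gives rates and central limit theorems (Cheng et al., 2026a,b; Cheng and Zhang, 2026), under density assumptions that reduce $\Lambda$ to one point.

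In this paper we strengthen the theorem of Rowland et al. (2024) in three ways, with no regularity assumptions on rewards.

- **Limit law.** There is a probability measure $\mu$ on $\Lambda$ to which QTD converges in distribution whenever $\alpha_k\to0$ and $\sum_k\alpha_k^2=\infty$. The same law describes QTD with small constant step sizes.
- **Limit set.** If these step sizes also guarantee almost sure convergence to $\Lambda$, then the set of limit points is almost surely *equal* to $\operatorname{supp}\mu$. This set is all of $\Lambda$ when $m=1$, but can have smaller dimension when $m=2$.
- **Step sizes.** We replace $\alpha_k=o(1/\log k)$ by a strictly weaker condition, which is necessary and sufficient for almost sure convergence in all environments.

Sections 2 and 3 give background and motivating examples. In Section 4 we construct a reflected diffusion on $\Lambda$ and show that it has a unique invariant law. Section 5 states and proves the main result, and extends the limit law and limit set to learning from a single trajectory. Section 6 examines the limit set, and shows that averaged iterates converge to a deterministic point.

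## 2. Background

We first fix notation and record the standard tools that we use.

### 2.1 Markov Decision Processes

Fix a Markov decision process (MDP) with finite state space $\mathcal X$ and discount factor $\gamma\in[0,1)$, and a policy $\pi$. Let $P^\pi(\cdot|x)$ be the joint law of the reward and next state $(R,X')$ from $x$, and let $\Omega_x\subseteq\mathbb R\times\mathcal X$ be its closed support. These laws are arbitrary.

Put $I=\mathcal X\times[m]$, $d=|I|$ and $\tau_i=(2i-1)/(2m)$. A vector $\theta\in\mathbb R^I$ represents the return distribution at $x$ by $\frac1m\sum_i\delta_{\theta(x,i)}$. The letter $u$ always denotes an index $(x,i)$. Norms and distances on $\mathbb R^I$ are in $\ell^\infty$.

### 2.2 Probabilistic Tools

We metrise weak convergence by $d_{\rm BL}$, the largest difference in expectation over 1-Lipschitz functions bounded by 1. We use three classical results.

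- *Azuma's inequality.* Martingale differences with $|Y_k|\le c_k$ satisfy $\mathbb P(\max_l|\sum_{k\le l}Y_k|\ge\eta)\le2\exp(-\eta^2/(2\sum_kc_k^2))$.
- *The conditional Borel–Cantelli lemma.* If $(\mathcal G_n)$ is a filtration, $A_n\in\mathcal G_{n+1}$, and $\sum_n\mathbb P(A_n|\mathcal G_n)=\infty$ almost surely, then infinitely many $A_n$ occur almost surely.
- *The martingale functional central limit theorem* (FCLT; Ethier and Kurtz, 1986, Theorem 7.1.4). Consider a sequence of square-integrable $\mathbb R^n$-valued martingales started at 0, which change only at deterministic discrete times, with jumps bounded by constants tending to 0. If their predictable covariations at each time $t$ converge in probability to $t\Sigma$, then they converge in law to Brownian motion with covariance $\Sigma$. The same then holds for their linear interpolations.

## 3. Quantile Temporal-Difference Learning and Its Fixed Points

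### 3.1 The QTD Update

For a transition $\omega=(r,x')$ from $x$, call the numbers $r+\gamma\theta(x',j)$, $j\in[m]$, its *targets*, and define
$$h_u(\theta,\omega)=\tau_i-\frac1m\sum_{j=1}^m\mathbb 1\{r+\gamma\theta(x',j)<\theta(u)\}.$$
Since $\tau_i$ is an odd multiple of $1/(2m)$, we always have $1/(2m)\le|h_u|\le1$. Synchronous QTD starts from $\theta_0\in\mathbb R^I$ and computes
$$\theta_{k+1}(u)=\theta_k(u)+\alpha_kh_u(\theta_k,\omega_k(x)),\tag{1}$$
where the transitions $\omega_k(x)\sim P^\pi(\cdot|x)$ are independent. The step sizes are deterministic, and we take them to be positive since zero steps can be deleted. Let $\mathcal F_k$ be generated by the transitions before time $k$. We discard the null event on which some $\omega_k(x)\notin\Omega_x$.

### 3.2 The Fixed Points

Let $F_{x,\theta}$ be the CDF of $R+\gamma\theta(X',J)$, with $J$ independent and uniform on $[m]$. Its least and greatest $\tau_i$-quantiles are
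$$L_u(\theta)=\inf\{z:F_{x,\theta}(z)\ge\tau_i\},\qquad U_u(\theta)=\inf\{z:F_{x,\theta}(z)>\tau_i\}.$$
Every target is $\gamma$-Lipschitz in $\theta$, and hence so are $L_u$ and $U_u$.

For $\lambda\in[0,1]^I$, quantile dynamic programming (QDP) iterates the contraction with coordinates $(1-\lambda(u))L_u+\lambda(u)U_u$. The standard version takes $\lambda\equiv0$. The set of fixed points obtained as $\lambda$ varies, which is the set in the theorem of Rowland et al. (2024), is
$$\Lambda=\{\theta:L_u(\theta)\le\theta(u)\le U_u(\theta)\text{ for all }u\}\neq\emptyset.$$
It is the zero set of the residual $\rho(\theta)=\max_u\operatorname{dist}(\theta(u),[L_u(\theta),U_u(\theta)])$. The residual is $(1+\gamma)$-Lipschitz and at least $(1-\gamma)\|\theta\|-O(1)$, so its sublevel sets are compact. Write $D=\operatorname{diam}\Lambda$.

The expected update is $g_u(\theta)=\tau_i-F_{x,\theta}(\theta(u)-)$, and $|h_u-g_u|\le1$.

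**Lemma 1.** *For each $u$:*

1. *If $\theta(u)>L_u(\theta)$ then $g_u(\theta)\le0$. If $\theta(u)<U_u(\theta)$ then $g_u(\theta)\ge0$.*
2. *If $\theta(u)\notin[L_u(\theta),U_u(\theta)]$, then on a neighbourhood of $\theta$ the function $g_u$ has constant sign and is bounded away from zero.*
3. *There is $R_0$ such that $\pm\theta(u)>\gamma\|\theta\|+R_0$ implies $\pm g_u(\theta)\le-1/(4m)$.*

**Proof.** Part 1 follows from the definitions. For part 2, suppose $\theta(u)-U_u(\theta)=4\varepsilon>0$. Then $\|\theta'-\theta\|\le\varepsilon$ gives $g_u(\theta')\le\tau_i-F_{x,\theta}(\theta(u)-3\varepsilon)<0$. The other case is symmetric. For part 3, choose $R_0$ with $\mathbb P(|R|>R_0)\le1/(4m)$ at every state. ∎

### 3.3 Motivating Examples

Non-unique quantiles arise in simple environments. Suppose a state has a deterministic reward and two equally likely successors, as in a random walk. Then for every $m$, the quantities $L_u$ and $U_u$ are the $(2i-1)$-th and $2i$-th smallest of the $2m$ possible targets.

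**Example 2.** The last environment in Example 3 of Rowland et al. (2024) has two states with rewards $2$ and $-1$, uniform transitions, $\gamma=1/2$ and $m=1$. Here $\Lambda$ is the quadrilateral with vertices $(1,-2)$, $(4,-2)$, $(4,1)$ and $(2,0)$. Does QTD keep returning to every part of it? Does the law of $\theta_k$ settle down?

**Example 3.** Take $\gamma=1/2$, $m=2$ and states $x,y_1,y_2,o$. The state $o$ is absorbing with reward 0. From $y_j$ the agent moves to $o$ and receives $\pm2j$ with equal probability. From $x$ it receives 0 and moves to $y_1$ or $y_2$ with equal probability. On $\Lambda$ we have $\theta(o,\cdot)=0$ and $\theta(y_j,\cdot)=(-2j,2j)$, while $\theta(x,\cdot)$ ranges over the square $[-2,-1]\times[1,2]$. The corresponding value estimates at $x$ fill $[-1/2,1/2]$, and the true value is 0. Which of these estimates does QTD produce?

## 4. A Reflected Diffusion on the Fixed Points

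The expected update of $\theta(u)$ vanishes between $L_u(\theta)$ and $U_u(\theta)$, and points inwards outside this interval. This suggests a diffusion in which each coordinate is reflected between two barriers that depend on the whole vector. Standard theory does not apply directly: the barriers can meet, and the noise covariance can be degenerate and discontinuous. We therefore construct the process path by path.

### 4.1 Cells

**Definition 4.** A *$u$-cell* is a connected component of the open set $\{\theta\in\mathbb R^I:L_u(\theta)<U_u(\theta)\}$. Each cell is labelled by its index $u$, and so has an associated state $x$. The countable set of all cells is $\mathcal C$.

For $\varepsilon>0$, let $\mathcal C_\varepsilon$ consist of the $u$-cells, over all $u$, that meet the compact set $\{\rho\le\varepsilon,\ U_u-L_u\ge\varepsilon\}$. The $u$-cells form a disjoint open cover of this set, so $\mathcal C_\varepsilon$ is finite.

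**Lemma 5.**

1. *For each $u$-cell $c$ there is a function $f_c$ on $\Omega_x$, with mean zero and $1/(2m)\le|f_c|\le1$, such that for all $\theta\in c$ and $\omega\in\Omega_x$,*
$$\theta(u)>L_u(\theta)\implies h_u(\theta,\omega)\le f_c(\omega),\qquad\theta(u)<U_u(\theta)\implies h_u(\theta,\omega)\ge f_c(\omega).$$
2. *If $U_u(\theta)-L_u(\theta')>\gamma\|\theta-\theta'\|$, then $\theta$ and $\theta'$ lie in a common $u$-cell.*
3. *Let $\rho(\theta)\le\varepsilon$ and $\|\theta'-\theta\|\le\varepsilon/2$. If $\theta(u)>L_u(\theta)+2\varepsilon$, then $\theta$ and $\theta'$ lie in a common $u$-cell and $\theta'(u)>L_u(\theta')+\varepsilon$. The symmetric statement holds at the upper barrier.*

**Proof.** For $\theta\in c$, the CDF $F_{x,\theta}$ equals $\tau_i$ on $[L_u(\theta),U_u(\theta))$. The open interval between the barriers therefore has no mass, and contains no target of any $\omega\in\Omega_x$. For fixed $\omega$, the difference between a target and the midpoint of the barriers is thus a non-vanishing continuous function on $c$, and has constant sign. Define $f_c(\omega)$ to be $\tau_i$ minus the fraction of targets below the midpoint. This does not depend on $\theta\in c$, has mean zero, and is an odd multiple of $1/(2m)$. Targets below the midpoint are at most $L_u(\theta)$, and the others are at least $U_u(\theta)$. This gives both implications.

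For part 2, every $\theta''$ on the segment from $\theta$ to $\theta'$ satisfies
$$U_u(\theta'')-L_u(\theta'')\ge U_u(\theta)-L_u(\theta')-\gamma\|\theta-\theta''\|-\gamma\|\theta''-\theta'\|>0.$$

In part 3 we have $U_u(\theta)-L_u(\theta)>\varepsilon$, so part 2 applies. The last inequality holds because $\theta(u)-L_u(\theta)$ is 2-Lipschitz in $\theta$. ∎

### 4.2 The Reflection Problem

Each cell receives its own driving path. An *input* is a family $w=(w^c)_{c\in\mathcal C}$ of continuous real paths on $[0,\infty)$ started at 0. Inputs carry the product of the topologies of locally uniform convergence. We write $w^{[s]}=w_{s+\cdot}-w_s$.

**Definition 6.** Let $\varepsilon\ge0$. A continuous path $\vartheta$ in $\mathbb R^I$, defined on $[0,T]$ or $[0,\infty)$, is an *$\varepsilon$-solution* for $w$ if $\rho(\vartheta_t)\le\varepsilon$ for all $t$, and for every $u$ and every interval $[s,t]$,
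$$\vartheta(u)>L_u(\vartheta)+2\varepsilon\text{ on }[s,t]\implies\vartheta_t(u)-\vartheta_s(u)\le w^c_t-w^c_s+\varepsilon,\tag{2}$$
$$\vartheta(u)<U_u(\vartheta)-2\varepsilon\text{ on }[s,t]\implies\vartheta_t(u)-\vartheta_s(u)\ge w^c_t-w^c_s-\varepsilon.\tag{3}$$
Either hypothesis forces $U_u(\vartheta)-L_u(\vartheta)>\varepsilon$ on $[s,t]$. The path then stays in one $u$-cell, and $c$ denotes this cell. A *solution* is a 0-solution.

For $\varepsilon>0$, only cells in $\mathcal C_\varepsilon$ appear in the definition. An $\varepsilon$-solution is also an $\varepsilon'$-solution for every $\varepsilon'\ge\varepsilon$. Describing reflection by inequalities on increments follows Burdzy et al. (2009).

The next lemma is the key step. Two paths that differ substantially in a coordinate must use the same cell for that coordinate. As a result, errors do not accumulate, however often the cells change.

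**Lemma 7.** *Let $\vartheta,\vartheta'$ be $\varepsilon$-solutions for the same input.*

1. *Suppose that $\|\vartheta-\vartheta'\|\le\delta$ and $\vartheta(u)-\vartheta'(u)>\gamma\delta+3\varepsilon$ on $[s,t]$. Then (2) applies to $\vartheta$ and (3) applies to $\vartheta'$, with the same cell.*
2. *For all $t$, we have $\|\vartheta_t-\vartheta'_t\|\le\max\{\|\vartheta_0-\vartheta'_0\|+2\varepsilon,\ 5\varepsilon/(1-\gamma)\}$.*

**Proof.** On $[s,t]$,
$$\vartheta(u)>L_u(\vartheta')-\varepsilon+\gamma\delta+3\varepsilon\ge L_u(\vartheta)+2\varepsilon,$$
and similarly $\vartheta'(u)<U_u(\vartheta')-2\varepsilon$. Moreover $U_u(\vartheta)-L_u(\vartheta')\ge\vartheta(u)-\vartheta'(u)-2\varepsilon>\gamma\delta$, so the cells agree by Lemma 5(2).

For part 2, fix a finite $T$ and let $\delta=\max_{t\le T}\|\vartheta_t-\vartheta'_t\|$. By part 1, the difference $\vartheta(u)-\vartheta'(u)$ increases by at most $2\varepsilon$ over any interval on which it exceeds $\gamma\delta+3\varepsilon$. Go back to the last time it was at or below this level, or to time 0 if there is none. Doing so for every $u$, and with the paths exchanged, gives
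$$\delta\le\max\{\|\vartheta_0-\vartheta'_0\|,\ \gamma\delta+3\varepsilon\}+2\varepsilon,$$
which implies the claim. ∎

Existence of solutions follows from a time-stepping scheme, given in Appendix A.1.

**Proposition 8.** *For each $\theta\in\Lambda$ and input $w$ there is a unique solution $(\Gamma_t(\theta,w))_{t\ge0}$ started at $\theta$. The map $\Gamma_t$ is jointly continuous, is 1-Lipschitz in $\theta$, and depends on $w$ only up to time $t$. It satisfies $\Gamma_{s+t}(\theta,w)=\Gamma_t(\Gamma_s(\theta,w),w^{[s]})$.*

### 4.3 Convergence Analysis

Set $\Sigma(c,c')=\int f_cf_{c'}\,dP^\pi(\cdot|x)$ if $c$ and $c'$ have the same state $x$, and $\Sigma(c,c')=0$ otherwise. Let $B$ be the Brownian input with $\mathbb E[B^c_sB^{c'}_t]=(s\wedge t)\Sigma(c,c')$. By Proposition 8, $\Gamma_t(\theta,B)$ is a Markov process on $\Lambda$, which we call the *QTD diffusion*.

Let $\mathcal S$ be the support of the law of $B$. Wiener measure has full support, so $w\in\mathcal S$ exactly when, for each finite $F\subseteq\mathcal C$, the path $(w^c)_{c\in F}$ stays in the range of the matrix $(\Sigma(c,c'))_{c,c'\in F}$. Call a set *invariant* if every map $\Gamma_t(\cdot,w)$ with $w\in\mathcal S$ sends it into itself. Finally, define
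$$\Delta_T(w)=\max_{\theta,\theta'\in\Lambda}\|\Gamma_T(\theta,w)-\Gamma_T(\theta',w)\|,$$
which is a bounded continuous function of $w$.

**Proposition 9.** *The QTD diffusion has a unique invariant law $\mu$, and $\mathbb E\Delta_T(B)\to0$ as $T\to\infty$. The set $\Lambda_\star=\operatorname{supp}\mu$ is the smallest non-empty closed invariant subset of $\Lambda$.*

**Proof.** Assume $D>0$, since otherwise the claims are trivial. Put $T_\star=64m^2D^2\lceil\log_2(2d)\rceil$. Let $\vartheta,\vartheta'$ be the solutions for $B$ started at $\theta,\theta'$, and let $\delta=\|\theta-\theta'\|$.

By Lemma 7, the distance between the solutions is non-increasing, and $\vartheta(u)-\vartheta'(u)$ is non-increasing while it exceeds $\gamma\delta$. If this difference exceeds $\gamma\delta$ at time $T_\star$, it therefore does so throughout $[0,T_\star]$. In that case
$$-D\le\vartheta_t(u)-\vartheta_0(u)\le B^c_t\le\vartheta'_t(u)-\vartheta'_0(u)\le D\qquad(t\le T_\star),$$
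where $c$ is the $u$-cell containing $\theta$ and $\theta'$. The same holds with the paths exchanged. Hence $\|\vartheta_{T_\star}-\vartheta'_{T_\star}\|\le\gamma\delta$ unless $|B^c|\le D$ on $[0,T_\star]$ for one of the at most $d$ cells containing $\theta$.

Since $|f_c|\ge1/(2m)$, an increment of $B^c$ over time $64m^2D^2$ has standard deviation at least $4D$. It lies in $[-2D,2D]$ with probability less than $1/2$. By independence of increments and a union bound, the exceptional event has probability at most $1/2$. Iterating gives
$$\mathbb E\|\Gamma_t(\theta,B)-\Gamma_t(\theta',B)\|\le\Big(\frac{1+\gamma}2\Big)^{\lfloor t/T_\star\rfloor}\|\theta-\theta'\|.\tag{4}$$
The transition kernel at time $T_\star$ is thus a strict contraction of the Wasserstein-1 metric on laws over the compact set $\Lambda$. It has a unique fixed point $\mu$, which is invariant at all times because the kernels commute. Applying (4) on a finite net of $\Lambda$, and using that $\Gamma_T$ is 1-Lipschitz in $\theta$, gives $\mathbb E\Delta_T(B)\to0$.

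The continuous map $\Gamma_t$ sends $\mu\otimes\operatorname{Law}(B)$ to $\mu$, so it sends $\Lambda_\star\times\mathcal S$ into $\Lambda_\star$. Conversely, a diffusion started in a closed invariant set stays there almost surely and converges in law to $\mu$. That set therefore contains $\Lambda_\star$. ∎

## 5. Convergence of Quantile Temporal-Difference Learning

Our analysis uses two clocks, $t_k=\sum_{l<k}\alpha_l$ for the drift and $s_k=\sum_{l<k}\alpha_l^2$ for the noise. We assume $t_k\to\infty$, without which QTD cannot reach $\Lambda$ from distant initial points. Divide the steps into blocks $J_n=\{k:n\le t_k<n+1\}$, and let
$$N_n(\varepsilon)=\min\Big\{|S|:S\subseteq J_n,\ \sum_{k\in S}\alpha_k\ge\varepsilon\Big\},$$
with $\min\emptyset=\infty$. Our step size condition is
$$\sum_ne^{-N_n(\varepsilon)}<\infty\quad\text{for every }\varepsilon>0.\tag{S}$$
We can now state the main result. The objects $\mu$ and $\Lambda_\star$ are those of Proposition 9, and depend only on the MDP, the policy and $m$.

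**Theorem 10.** *Let $(\theta_k)$ follow (1) from any initial point, with $\sum_k\alpha_k=\infty$.*

**(a) Limit law.** *If $\alpha_k\to0$ and $\sum_k\alpha_k^2=\infty$, then $\theta_k$ converges in distribution to $\mu$, and any two runs using the same transitions satisfy $\|\theta_k-\theta'_k\|\to0$ almost surely. More generally, for each $\varepsilon>0$ there is $\bar\alpha>0$ such that*
$$\limsup_kd_{\rm BL}(\operatorname{Law}(\theta_k),\mu)\le\varepsilon$$
*whenever $\limsup_k\alpha_k<\bar\alpha$ and $\sum_k\alpha_k^2=\infty$.*

**(b) Limit set.** *If (S) holds, then $\operatorname{dist}(\theta_k,\Lambda)\to0$ almost surely. If also $\sum_k\alpha_k^2=\infty$, then the set of limit points of $(\theta_k)$ is almost surely equal to $\Lambda_\star$.*

**(c) Necessity.** *Suppose that some state has an atomless reward distribution, and that either $\alpha_k\to0$ or $\Lambda$ is a single point. If (S) fails, then $\mathbb P(\operatorname{dist}(\theta_k,\Lambda)\to0)=0$.*

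Part (c) applies to every step size sequence when, for instance, all rewards are Gaussian. Thus (S) is necessary and sufficient for almost sure convergence in all MDPs. Part (a) needs no rate of decay. For $\alpha_k=1/\log(k+2)$ and atomless rewards, QTD converges in law to $\mu$, although it almost surely fails to converge to $\Lambda$.

The proof has two stages. On the drift clock, QTD approaches $\Lambda$. Once it is near $\Lambda$, its path on the noise clock is an $\varepsilon$-solution, and Section 4 applies.

### 5.1 The Step Size Condition

The following properties are proved in Appendix A.2.

**Lemma 11.** *Assume $\sum_k\alpha_k=\infty$.*

1. *Condition (S) is unchanged if $e^{-N_n(\varepsilon)}$ is replaced by $e^{-bN_n(\varepsilon)}$, for any fixed $b>0$.*
2. *Condition (S) implies $\alpha_k\to0$. It holds if $\alpha_k=o(1/\log k)$, or if $\sum_k\alpha_k^2<\infty$.*
3. *For non-increasing step sizes, (S) is equivalent to $\alpha_k=o(1/\log k)$.*

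The condition of Rowland et al. (2024) is therefore sharp for monotone schedules, but it is not sharp in general. For large $n$, let block $n$ consist of one step of size $1/\log\log n$, followed by $n$ equal steps that bring the total to 1. Then $N_n(\varepsilon)\ge\varepsilon n/2$ eventually, so (S) holds. Yet $\alpha_k\log k$ is unbounded, and $\sum_ke^{-b/\alpha_k}=\infty$ for every $b>0$.

### 5.2 QTD as an Approximate Solution of the Reflection Problem

When $s_k\to\infty$, define a path $\bar\theta$ and an input $M$ by linear interpolation of
$$\bar\theta_{s_k}=\theta_k,\qquad M^c_{s_k}=\sum_{l<k}\alpha_lf_c(\omega_l(x)),$$
where $x$ is the state of $c$. The input $M$ does not depend on the iterates. The first stage of the proof is the next proposition, proved in Appendix A.3.

**Proposition 12.**

1. *Under (S), $\operatorname{dist}(\theta_k,\Lambda)\to0$ almost surely.*
2. *For all $\varepsilon,T>0$ there is $\bar\alpha>0$ such that, if $\limsup_k\alpha_k<\bar\alpha$ and $s_k\to\infty$, then*
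$$\limsup_{s\to\infty}\mathbb P\Big(\sup_{t\le T}\operatorname{dist}(\bar\theta_{s+t},\Lambda)>\varepsilon\Big)\le\varepsilon.$$

The second stage is a pathwise bound, which holds even over an infinite horizon.

**Proposition 13.** *Let $T\le\infty$. Suppose that from time $s$ to time $s+T$ we have $\operatorname{dist}(\bar\theta,\Lambda)\le\varepsilon/2$, and all step sizes in use are at most $\varepsilon/2$. If $\theta\in\Lambda$ and $\|\bar\theta_s-\theta\|\le\varepsilon$, then*
$$\sup_{t\le T}\|\bar\theta_{s+t}-\Gamma_t(\theta,M^{[s]})\|\le\frac{5\varepsilon}{1-\gamma}.$$

**Proof.** By Lemma 7(2), it suffices to show that $\bar\theta_{s+\cdot}$ is an $\varepsilon$-solution for $M^{[s]}$. The bound on $\rho$ holds because $\rho$ is 2-Lipschitz. Suppose that $\bar\theta_r(u)>L_u(\bar\theta_r)+2\varepsilon$ with $r\in(s_k,s_{k+1})$. By Lemma 5(3), $\theta_k$ lies in the same $u$-cell $c$ as $\bar\theta_r$, and $\theta_k(u)>L_u(\theta_k)$. Lemma 5(1) gives $h_u(\theta_k,\omega_k(x))\le f_c(\omega_k(x))$. So the slope of $\bar\theta(u)$ at $r$ is at most that of $M^c$, and integrating gives (2). The proof of (3) is symmetric. ∎

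### 5.3 The Limit Law

**Proof of Theorem 10(a).** Fix $\theta^\circ\in\Lambda$ and $\varepsilon>0$, and choose $T$ with $\mathbb E\Delta_T(B)\le\varepsilon$. Put $W_k=M^{[s_k-T]}$. If the hypotheses of Proposition 13 hold on $[s_k-T,s_k]$, we may apply it with the point of $\Lambda$ nearest to $\bar\theta_{s_k-T}$, and obtain
$$\|\theta_k-\Gamma_T(\theta^\circ,W_k)\|\le\Delta_T(W_k)+\frac{5\varepsilon}{1-\gamma}.\tag{5}$$
By Proposition 12(2), if $\bar\alpha$ is small enough then (5) has probability at least $1-\varepsilon$ for all large $k$.

The increments of $M$ are independent and centred. The $l$-th is bounded by $\alpha_l$ and has covariance $(s_{l+1}-s_l)\Sigma$. Apply the FCLT to each finite set of cells. It shows that $M^{[s]}$ converges in law to $B$ along any sequence of schedules and shifts for which the largest step in use after $s$ tends to zero. Both $\Gamma_T$ and $\Delta_T$ are continuous. After decreasing $\bar\alpha$, we therefore have, for all large $k$,
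$$\mathbb E\Delta_T(W_k)\le2\varepsilon,\qquad d_{\rm BL}\big(\operatorname{Law}\Gamma_T(\theta^\circ,W_k),\operatorname{Law}\Gamma_T(\theta^\circ,B)\big)\le\varepsilon.$$
Invariance of $\mu$ gives $d_{\rm BL}(\operatorname{Law}\Gamma_T(\theta^\circ,B),\mu)\le\mathbb E\Delta_T(B)\le\varepsilon$. Adding the errors,
$$\limsup_kd_{\rm BL}(\operatorname{Law}(\theta_k),\mu)\le\frac{11\varepsilon}{1-\gamma}.$$
This proves both statements about distributions.

Now let $\alpha_k\to0$, and put $\delta_k=\|\theta_k-\theta'_k\|$ for two runs with common transitions. They share the input $W_k$, so (5) shows that $\delta_k\to0$ in probability.

If $\theta_k(u)-\theta'_k(u)\ge\gamma\delta_k$, then each indicator in $h_u(\theta_k,\omega)$ is at least the corresponding indicator in $h_u(\theta'_k,\omega)$. The difference in this coordinate then does not increase. Otherwise it increases by at most $\alpha_k$. Hence $\delta_{k+1}\le\max\{\delta_k,\gamma\delta_k+\alpha_k\}$, and by induction
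$$\sup_{l\ge k}\delta_l\le\max\Big\{\delta_k,\ \sup_{l\ge k}\frac{\alpha_l}{1-\gamma}\Big\}.$$
So $\delta_k\to0$ almost surely. ∎

### 5.4 The Limit Set

**Lemma 14.** *Let $\alpha_k\to0$ and $\sum_k\alpha_k^2=\infty$.*

1. *Let $O$ be an open set that meets $\Lambda_\star$. For deterministic $l_n\to\infty$ and $q_n\in[0,1]$ with $\sum_nq_n=\infty$, we have $\sum_nq_n\mathbb 1\{\theta_{l_n}\in O\}=\infty$ almost surely.*
2. *Almost surely on the event $\{\operatorname{dist}(\theta_k,\Lambda)\to0\}$, the set of limit points of $(\theta_k)$ is $\Lambda_\star$.*

**Proof.** Apply Theorem 10(a) to the run restarted at time $j$. The portmanteau theorem and Fatou's lemma give
$$\liminf_k\mathbb P(\{\theta_k\in O\}\cap A)\ge\mu(O)\mathbb P(A)\tag{6}$$
for $A\in\mathcal F_j$. By approximation, (6) extends to every $A\in\sigma(\bigcup_j\mathcal F_j)$. Let $A$ be the event that the series in part 1 is at most $K$. Then $\sum_nq_n\mathbb P(\{\theta_{l_n}\in O\}\cap A)\le K$. Since $\mu(O)>0$, (6) forces $\mathbb P(A)=0$. This proves part 1.

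Applying part 1 to a countable base of open sets shows that, almost surely, every point of $\Lambda_\star$ is a limit point.

For the reverse inclusion, recall that a centred random vector lies almost surely in the range of its covariance matrix. Hence, almost surely, $M^{[s]}\in\mathcal S$ for all $s$. Suppose $\operatorname{dist}(\theta_k,\Lambda)\to0$, and fix $\varepsilon>0$ and $\theta\in\Lambda_\star$. Since $\theta$ is a limit point, there is a late time $s$ at which Proposition 13 applies with $T=\infty$. The path $\Gamma_t(\theta,M^{[s]})$ stays in $\Lambda_\star$ by Proposition 9. Therefore $\limsup_k\operatorname{dist}(\theta_k,\Lambda_\star)\le5\varepsilon/(1-\gamma)$, and $\varepsilon$ was arbitrary. ∎

**Proof of Theorem 10(b).** Combine Proposition 12(1), Lemma 11(2) and Lemma 14(2). ∎

### 5.5 Necessity of the Step Size Condition

The idea is to wait until a coordinate is near its maximum over $\Lambda_\star$, and then ask the largest steps of a block to push it further.

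**Proof of Theorem 10(c).** Every update has size at least $\alpha_k/(2m)$, so convergence to a single point requires $\alpha_k\to0$. We may thus assume $\alpha_k\to0$ in both cases. By Lemma 11, $\sum_k\alpha_k^2=\infty$, and there is $\varepsilon\le1/2$ for which the numbers $q_n=(4m)^{-N_n(\varepsilon)}$ have infinite sum. Consider $n$ large enough that the steps in $J_n$ total between $1/2$ and $2$. Put $k_n=\min J_n$, and let $S_n\subseteq J_n$ attain $N_n(\varepsilon)$.

Let $u$ be an index at a state with atomless rewards. Then $g_u$ is continuous and vanishes on $\Lambda$. With $\sigma=\varepsilon/(16m)$, the set $G=\{|g_u|<\sigma\}$ is an open neighbourhood of $\Lambda$. For $\theta\in G$, the probability $p$ that $h_u(\theta,\omega)>0$ satisfies
$$-\frac1{8m}<g_u(\theta)\le p-\frac{1-p}{2m},$$
so $p\ge1/(4m)$.

Let $A_n$ be the event that either $\theta_k\notin G$ for some $k\in J_n$, or $\theta_{k_{n+1}}(u)\ge\theta_{k_n}(u)+5\sigma$. Given $\mathcal F_{k_n}$, define a law $Q$ for the transitions in block $n$ as follows. At times $k\in S_n$ with $\theta_k\in G$, condition the transition on $h_u>0$. At all other times, sample as usual. The density of $Q$ with respect to $\mathbb P(\cdot|\mathcal F_{k_n})$ is at most $1/q_n$.

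Under $Q$, the sum of the noise terms $\alpha_k(h_u-g_u)$ over $J_n\setminus S_n$ is centred, with variance at most $\sum_{k\in J_n}\alpha_k^2\to0$. For large $n$ it exceeds $-\sigma$ with $Q$-probability at least $1/2$. If this happens and the iterates stay in $G$, coordinate $u$ increases over the block by at least $\varepsilon/(2m)-2\sigma-\sigma=5\sigma$. Thus $Q(A_n)\ge1/2$, and $\mathbb P(A_n|\mathcal F_{k_n})\ge q_n/2$.

Let $\ell=\max_{\theta\in\Lambda_\star}\theta(u)$ and $O=\{\theta:\theta(u)>\ell-\sigma\}$. By Lemma 14(1) and the conditional Borel–Cantelli lemma, $A_n\cap\{\theta_{k_n}\in O\}$ occurs infinitely often, almost surely. So either $\theta_k\notin G$ infinitely often, or $\theta_k(u)>\ell+4\sigma$ infinitely often. The first alternative rules out convergence to $\Lambda$. By Lemma 14(2), so does the second, outside a null set. ∎

**Remark 15.** The hypothesis $\sum_k\alpha_k^2=\infty$ cannot be dropped from part (a). Take one state, $\gamma=0$, $m=1$ and equally likely rewards $\pm1$. While it is in $(-1,1)$, QTD is a martingale with increments $\pm\alpha_k/2$. By Kolmogorov's inequality, a run started at $\pm1/2$ keeps its sign forever with probability at least $1-\sum_k\alpha_k^2$.

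### 5.6 Extension to Asynchronous QTD

Suppose that transitions come from one trajectory $(X_k,R_k,X_{k+1})_{k\ge0}$ of an irreducible chain with stationary law $p$. At time $k$, only the estimates at $x=X_k$ are updated. The step size is $a\,n_k(x)^{-\kappa}$, where $a>0$ and $n_k(x)=|\{l\le k:X_l=x\}|$. The following result is proved in Appendix B.

**Theorem 16.** *Let $0<\kappa\le1/2$. Then the iterates converge almost surely to $\Lambda_\star$, and every point of $\Lambda_\star$ is a limit point. They converge in distribution to the unique invariant law of the diffusion obtained by multiplying the block of $\Sigma$ at each state $x$ by $p(x)^{1-2\kappa}$.*

The visit frequencies therefore enter the limit law only through the covariance, and have no effect on the limit set.

## 6. Analysis of the Limit Set

We now ask which fixed points belong to $\Lambda_\star$, and what is obtained by averaging over them.

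### 6.1 Which Fixed Points Are Limit Points?

A fixed point can be missed only when the noise terms of different quantiles at some state are linearly dependent.

**Proposition 17.** *Let $\theta^*\in\Lambda$. Suppose that at each state $x$, the functions $f_c$ of the cells at $x$ containing $\theta^*$ are linearly independent in $L^2(P^\pi(\cdot|x))$. Then $\theta^*\in\Lambda_\star$. In particular, $\Lambda_\star=\Lambda$ when $m=1$.*

**Proof.** Let $\theta\in\Lambda_\star$ be nearest to $\theta^*$, and suppose $\delta=\|\theta-\theta^*\|>0$. If $\theta(u)-\theta^*(u)=\delta$, then $\theta(u)>L_u(\theta)$, and by Lemma 5(2) the two points share a $u$-cell $c_u$. If the difference is $-\delta$, they again share a cell $c_u$, and $\theta(u)<U_u(\theta)$.

By linear independence, there are functions $\psi_x$ with $\langle f_{c_u},\psi_x\rangle=-\operatorname{sign}(\theta(u)-\theta^*(u))$ for all these indices $u$. The input $w^c_t=t\langle f_c,\psi_x\rangle$ respects every linear relation among the $f_c$ at each state, so $w\in\mathcal S$. For small $t>0$, (2) and (3) show that $\Gamma_t(\theta,w)$ is strictly closer to $\theta^*$ in each of these coordinates. By continuity, the other coordinates remain at distance less than $\delta$. Since $\Gamma_t(\theta,w)\in\Lambda_\star$, this contradicts the choice of $\theta$.

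When $m=1$ there is at most one such function at each state, and it is non-zero. ∎

This answers the questions in Example 2. With $\alpha_k=(k+1)^{-1/2}$, for instance, the law of QTD converges and every point of the quadrilateral is almost surely a limit point.

**Example 18.** Return to Example 3. The set $\Lambda$ lies in one $(x,1)$-cell $c_1$ and one $(x,2)$-cell $c_2$. On a transition to $y_1$ we have $(f_{c_1},f_{c_2})=(1/4,-1/4)$, and on a transition to $y_2$ the signs are reversed. Thus $B^{c_1}=-B^{c_2}$. If $V$ is driven by $B^{c_2}$ and reflected in $[1,2]$, then $\vartheta(x,\cdot)=(-V,V)$ solves the reflection problem. The uniform law is invariant for $V$. So under $\mu$ we have $\theta(x,\cdot)=(-V,V)$, with $V$ uniform on $[1,2]$.

The limit set is therefore one diagonal of the square $\Lambda$. The standard QDP fixed point has $\theta(x,\cdot)=(-2,1)$, and lies at distance $1/2$ from this diagonal. Under both conditions of Theorem 10(b), the value estimate at $x$ converges almost surely to the true value 0, although neither quantile estimate converges. Standard QDP returns the estimate $-1/2$.

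### 6.2 Averaged Iterates

Averaging the iterates (Polyak and Juditsky, 1992) yields a deterministic limit, even when $\Lambda$ is a continuum.

**Corollary 19.** *Let $\alpha_k=a(k+1)^{-\kappa}$ in (1), with $a>0$ and $0<\kappa<1/2$. Then for every Lipschitz function $\phi$, we have $\frac1n\sum_{k<n}\phi(\theta_k)\to\int\phi\,d\mu$ almost surely. In particular, $\frac1n\sum_{k<n}\theta_k$ converges almost surely to the mean of $\mu$.*

**Proof.** Fix $\varepsilon$, $T$ and $W_k$ as in Section 5.3. Let $\Phi$ be a bounded continuous function of an input on $[0,T]$. Then $\mathbb E\Phi(W_k)\to\mathbb E\Phi(B)$, and $\Phi(W_k)$ depends only on the $O(k^{2\kappa})$ rounds preceding $k$. The average of the first $n$ such terms therefore has variance $O(n^{2\kappa-1})$. Apply Chebyshev's inequality and the Borel–Cantelli lemma along $n=j^r$, for an integer $r>1/(1-2\kappa)$. The averages converge almost surely to $\mathbb E\Phi(B)$ along this subsequence, and by boundedness along all $n$.

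By Theorem 10(b), (5) holds almost surely for all large $k$. Take $\phi$ to be 1-Lipschitz, and apply the preceding paragraph to $\Delta_T$ and to $\phi(\Gamma_T(\theta^\circ,\cdot))$. This gives
$$\limsup_n\Big|\frac1n\sum_{k<n}\phi(\theta_k)-\int\phi\,d\mu\Big|\le2\mathbb E\Delta_T(B)+\frac{5\varepsilon}{1-\gamma}\le\frac{7\varepsilon}{1-\gamma}.$$
Let $\varepsilon\to0$ along a sequence. ∎

## 7. Related Work

*Convergence of QTD.* The closest work is Rowland et al. (2024), who introduced the family of fixed points $\Lambda$ and proved convergence to it using differential inclusions (Benaïm et al., 2005). Our control of large iterates in Lemma 20(1) adapts their boundedness argument. The principle that the most distant coordinate is not pushed further away underlies their Lyapunov function, and also the analysis of Cheng et al. (2026a). We apply it to pairs of sample paths. Cheng et al. (2026a,b) prove finite-sample bounds, and Cheng and Zhang (2026) prove functional central limit theorems. These papers assume positive reward densities on an interval and study error around a single target. They give rates, which we do not.

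*Diffusion along sets of equilibria.* Motion on the clock $\sum_k\alpha_k^2$ is familiar from Katzenberger (1991), and from its application to stochastic gradient descent by Li et al. (2022). That theory concerns smooth drifts and smooth manifolds of equilibria. For QTD the drift may be discontinuous, and $\Lambda$ may have corners and pieces of different dimensions. Wei et al. (2025) obtain Gaussian limits for constant step size estimation of a quantile of a fixed distribution.

*Reflection problems.* The use of a contraction to construct multidimensional reflection goes back to Harrison and Reiman (1981). Burdzy et al. (2009) and Slaby (2010) study reflection between prescribed moving barriers that may meet. In our problem the barriers depend on the solution, and the driving path may change whenever they meet. Lemmas 5 and 7 deal with this feature.

*Step size conditions.* Control of noise over blocks is the method of Kushner and Clark (1978), and Wang et al. (1996) show that such pathwise conditions are necessary under suitable assumptions. A standard sufficient condition for bounded noise is that $\sum_ke^{-b/\alpha_k}<\infty$ for all $b>0$ (Benaïm, 1999). The schedule in Section 5.1 violates it. Our device of separating the largest weights from the rest is taken from Montgomery-Smith's (1990) analysis of Rademacher sums.

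## 8. Conclusion

We have identified the limit law and the almost sure limit set of QTD with non-square-summable step sizes, together with the exact condition for almost sure convergence. In this regime the algorithm forgets its initialisation, and the correlations between its quantile updates determine which fixed points it visits.

Two questions remain open. Our convergence statements for QTD are qualitative, although (4) gives a rate for the diffusion, and it would be useful to transfer such a rate to the algorithm. Also, Example 18 shows that value estimates can be more accurate on $\Lambda_\star$ than on $\Lambda$, which suggests looking for better approximation bounds on the smaller set.

## Appendix A. Proofs

### A.1 Proof of Proposition 8

Lemma 7(2) with $\varepsilon=0$ gives uniqueness on every time interval and the Lipschitz property. Given existence, uniqueness yields the flow property and dependence on the past only.

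*Existence.* Fix $\varepsilon,T>0$ and put $\eta=(1-\gamma)\varepsilon/2$. Partition $[0,T]$ so that each $w^c$, $c\in\mathcal C_\varepsilon$, oscillates by at most $\eta$ on each piece. Set $\phi_0=\theta$. Let $\chi_k(u)$ be the increment of $w^c$ over piece $k$ if $\phi_k$ lies in a $u$-cell $c\in\mathcal C_\varepsilon$, and 0 otherwise. Let $\phi_{k+1}(u)$ be the point of $[L_u(\phi_k),U_u(\phi_k)]$ nearest to $\phi_k(u)+\chi_k(u)$. Then
$$\|\phi_{k+1}-\phi_k\|\le\rho(\phi_k)+\eta,\qquad\rho(\phi_{k+1})\le\gamma\|\phi_{k+1}-\phi_k\|.$$
Since $\rho(\phi_0)=0$, induction bounds every step by $\eta/(1-\gamma)=\varepsilon/2$.

Let $\vartheta^\varepsilon$ be the linear interpolation of $(\phi_k)$. On piece $k$ it is within $\varepsilon/2$ of both $\phi_k$ and $\phi_{k+1}$, so $\rho(\vartheta^\varepsilon)\le\varepsilon$. Suppose the hypothesis of (2) holds on $[s,t]$, with cell $c\in\mathcal C_\varepsilon$. For every piece $k$ meeting $[s,t]$, Lemma 5(3) gives $\phi_k\in c$ and $\phi_k(u)+\chi_k(u)>L_u(\phi_k)$. Hence $\phi_{k+1}(u)-\phi_k(u)\le\chi_k(u)$. The increment of $\vartheta^\varepsilon(u)$ over $[s,t]$ is thus at most that of the linear interpolation of $w^c$, which is at most $w^c_t-w^c_s+2\eta$. This proves (2), and (3) is symmetric.

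So $\vartheta^\varepsilon$ is an $\varepsilon$-solution. By Lemma 7(2), these paths converge uniformly as $\varepsilon\to0$, to a continuous path $\vartheta$ in $\Lambda$. Suppose $\vartheta(u)>L_u(\vartheta)$ on a compact interval. For small $\varepsilon$, the hypothesis of (2) then holds there for $\vartheta^\varepsilon$, with the same cell because cells are open. Passing to the limit gives (2) for $\vartheta$, and likewise (3). Solutions on different intervals $[0,T]$ agree by uniqueness.

*Continuity.* Suppose $|w^c-\tilde w^c|\le\varepsilon/2$ on $[0,T]$ for the finitely many $c\in\mathcal C_\varepsilon$. Then a solution for $\tilde w$ is an $\varepsilon$-solution for $w$ on $[0,T]$, and Lemma 7(2) gives joint continuity. ∎

### A.2 Proof of Lemma 11

The largest $\lceil N/j\rceil$ of $N$ positive numbers carry at least a fraction $1/j$ of their sum. Hence $N_n(\varepsilon/j)\le N_n(\varepsilon)/j+1$ for every integer $j\ge1$. The condition with constant $b$ therefore implies the condition with constant $b/j$. This proves part 1.

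If $\alpha_k\ge\varepsilon$ infinitely often, then $N_n(\varepsilon)=1$ infinitely often and (S) fails. Next suppose $\alpha_k=o(1/\log k)$. Every $k\in J_n$ satisfies $k\ge n/\sup_l\alpha_l$, and $N_n(\varepsilon)\ge\varepsilon/\max_{k\in J_n}\alpha_k$. So $N_n(\varepsilon)/\log n\to\infty$, and (S) holds. Finally, the Cauchy–Schwarz inequality gives
$$e^{-N_n(\varepsilon)}\le\frac1{N_n(\varepsilon)}\le\frac1{\varepsilon^2}\sum_{k\in J_n}\alpha_k^2,$$
so square-summability implies (S). This proves part 2.

For part 3, suppose the steps decrease to zero, and $\alpha_k\ge b/\log k$ for infinitely many $k$, where $0<b\le1$. For such $k$ we have $t_k\ge bk/\log k$. Every block with $n\le t_k-1$ consists of steps of size at least $b/\log k$. All but a fixed number of these blocks have total at least $1/2$, and so satisfy $N_n(b/2)\le\frac12\log k+1$. The series in (S) at $\varepsilon=b/2$ is therefore at least $(bk/\log k-O(1))e^{-1}k^{-1/2}$, which is unbounded. ∎

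### A.3 Proof of Proposition 12

We begin with a deterministic lemma. It allows weights on the drift, which are needed only in Appendix B. Fix $0<\underline b\le\bar b$, and consider paths satisfying
$$z_t(u)=z_0(u)+\int_0^tb_r(u)g_u(y_r)\,dr+E_t(u)-E_0(u).\tag{7}$$
Here $E$ is continuous, $y$ and $b$ are measurable, $0\le b\le\bar b$, and $\int_n^{n+1}b_r(u)\,dr\ge\underline b$ for all $n$ and $u$. Define the errors
$$e_n=\sup_{n\le t\le n+1}\max\{\|E_t-E_n\|,\ \|y_t-z_t\|\}.$$

**Lemma 20.** *The following hold, with constants that do not depend on the path.*

1. *There is $K_0$ such that $e_n\le2$ implies $\|z_{n+1}\|\le\max\{K_0,\ \|z_n\|-\underline b/(4m)+e_n\}$.*
2. *For all $K,\varepsilon>0$ there are $T_0\in\mathbb N$ and $\eta>0$ with the following property. If $\|z_n\|\le K$ and $e_j\le\eta$ for $n\le j<n'$, then $\operatorname{dist}(z_t,\Lambda)\le\varepsilon$ for $n+T_0\le t\le n'$.*

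**Proof.** Put $Z=\|z_n\|$ and $C=\bar b+4$. On $[n,n+1]$, both $z$ and $y$ stay within $C$ of $z_n$. Suppose $Z-3C>\gamma(Z+C)+R_0$. If $z_n(u)>Z-2C$, then Lemma 1(3) gives $g_u(y)\le-1/(4m)$ throughout the interval, so $z_{n+1}(u)\le Z-\underline b/(4m)+e_n$. Otherwise $z_{n+1}(u)\le Z-C$, which is smaller still. The same bounds hold for $-z_{n+1}(u)$. The remaining values of $Z$ are bounded, and for them $\|z_{n+1}\|\le Z+C$. This proves part 1.

For part 2, we may take $K\ge K_0$ and $\eta\le\min\{2,\underline b/(4m)\}$. Part 1 then gives $\|z_j\|\le K$ for $n\le j\le n'$. By shifting time, it suffices to find $T_0$ and $\eta$ such that
$$\|z_0\|\le K,\quad e_0,\dots,e_{T_0-1}\le\eta\quad\implies\quad\operatorname{dist}(z_t,\Lambda)\le\varepsilon\text{ on }[T_0-1,T_0].\tag{8}$$

*Limit paths.* The path $z-E$ is $\bar b$-Lipschitz. By the Arzelà–Ascoli theorem, any sequence of paths with $\|z_0\|\le K$ and errors tending to zero has a subsequence converging locally uniformly to a continuous path $\zeta$. Call $\zeta$ a limit path. By Lemma 1(1) and continuity of the barriers, $\zeta(u)$ is non-increasing on intervals where $\zeta(u)>L_u(\zeta)$. It is non-decreasing on intervals where $\zeta(u)<U_u(\zeta)$.

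*The distance from $\zeta$ to $\Lambda$ is non-increasing.* Fix $\theta\in\Lambda$ and $s<t$, and let $\delta=\max_{[s,t]}\|\zeta-\theta\|$. Wherever $\zeta(u)-\theta(u)>\gamma\delta$ we have $\zeta(u)>L_u(\zeta)$, so $\zeta(u)$ does not increase there. With the symmetric statement, this gives $\delta\le\max\{\|\zeta_s-\theta\|,\gamma\delta\}$. Hence $\delta=\|\zeta_s-\theta\|$.

*A limit path on $[0,\infty)$ converges to a point of $\Lambda$.* The path is bounded by the previous step. Choose $u$ to maximise $\delta=\limsup_t\zeta_t(u)-\liminf_t\zeta_t(u)$, and suppose $\delta>0$. Every interval strictly between these two limits is crossed by $\zeta(u)$ in both directions at arbitrarily late times. An upward crossing contains a time at which $\zeta(u)\le L_u(\zeta)$. A downward crossing contains a time at which $\zeta(u)\ge U_u(\zeta)\ge L_u(\zeta)$. Consequently
$$\delta\le\limsup_tL_u(\zeta_t)-\liminf_tL_u(\zeta_t)\le\gamma\delta,$$
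a contradiction. So $\zeta$ converges. If its limit were outside $\Lambda$, then by Lemma 1(2) and (7), some coordinate would move by at least a fixed positive amount over every late interval $[n,n+1]$. This is impossible.

*Conclusion.* Suppose that (8) fails for all $T_0$ and $\eta$. For each $T_0$, letting $\eta\to0$ gives a limit path at distance at least $\varepsilon$ from $\Lambda$ at some time in $[T_0-1,T_0]$. By monotonicity, this holds throughout $[0,T_0-1]$. So there is a path (7), with $\|z_0\|\le K$ and errors at most $1/T_0$, that stays at distance at least $\varepsilon/2$ on $[0,T_0-1]$. Letting $T_0\to\infty$ gives a limit path on $[0,\infty)$ that never approaches $\Lambda$, a contradiction. ∎

We now apply the lemma to QTD, with $b\equiv1$. Let $z$ and $E$ be the linear interpolations of
$$z_{t_k}=\theta_k,\qquad E_{t_k}(u)=\sum_{l<k}\alpha_l\big(h_u(\theta_l,\omega_l(x))-g_u(\theta_l)\big),$$
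and let $y_t=\theta_k$ on $[t_k,t_{k+1})$. Then (7) holds.

Let $a_n=\sup\{\alpha_k:t_{k+1}>n\}$, and consider $n$ with $a_n\le1/2$. The steps in $J_n$ then total between $1/2$ and $3/2$. Put $k_n=\min J_n$, $v_n=\sum_{k\in J_n}\alpha_k^2$ and $\xi_n=\max_{k\in J_n}\|E_{t_{k+1}}-E_{t_{k_n}}\|$. We have
$$e_n\le\xi_n+a_n\le2,\qquad v_n\le2a_n,\qquad\mathbb P(\xi_n\ge\eta\mid\mathcal F_{k_n})\le2d\,e^{-\eta^2/(2v_n)},\tag{9}$$
where the last bound is Azuma's inequality.

*Proof of part 1.* Fix $\varepsilon\le1/2$ and let $N=N_n(\varepsilon)$. The $N-1$ largest steps of $J_n$ total less than $\varepsilon$. Each remaining step is at most $2/N$, so their squares total at most $4/N$. Bound the contribution of the largest steps deterministically, and apply Azuma's inequality to the rest. This gives
$$\mathbb P(\xi_n>2\varepsilon)\le2d\exp(-\varepsilon^2N_n(\varepsilon)/8),$$
which is summable by Lemma 11(1). Since $a_n\to0$, we have $e_n\to0$ almost surely. Lemma 20(1) now gives boundedness, and Lemma 20(2) gives convergence to $\Lambda$.

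*Proof of part 2.* By (9), if $\bar\alpha$ is small enough then $\mathbb E[\exp(e_n)|\mathcal F_{k_n}]\le e^{1/(8m)}$ for all large $n$. Since $z_n$ is $\mathcal F_{k_n}$-measurable, Lemma 20(1) gives
$$\mathbb Ee^{\|z_{n+1}\|}\le e^{K_0}+e^{-1/(8m)}\,\mathbb Ee^{\|z_n\|}.$$
Each of these expectations is finite because the updates are bounded. Hence there is $K$, independent of the schedule and of $\theta_0$, with $\limsup_n\mathbb P(\|z_n\|>K)\le\varepsilon/2$.

Take $T_0$ and $\eta$ from Lemma 20(2), and require $\bar\alpha\le\eta/2$. By (9) and the bound $e^{-r}\le2/r^2$, for all large $n$,
$$\mathbb P(e_n>\eta)\le C_1v_n^2\le2C_1\bar\alpha v_n,$$
where $C_1$ depends only on $d$ and $\eta$.

The paths $z$ and $\bar\theta$ are reparametrisations of each other. Let $[n_1,n_2]$ be the smallest interval with integer endpoints on the drift clock that covers the window $[s,s+T]$ on the noise clock. All but at most $T_0+3$ of the blocks $n_1-T_0,\dots,n_2-1$ lie inside the window. The sum of $v_n$ over these blocks is therefore at most $T+2\bar\alpha(T_0+3)$. By Lemma 20(2) started at $n_1-T_0$, the limit superior in part 2 is at most
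$$\varepsilon/2+2C_1\bar\alpha\big(T+2\bar\alpha(T_0+3)\big).$$
This is at most $\varepsilon$ when $\bar\alpha$ is small enough. ∎

## Appendix B. Proof of Theorem 16

*Step sizes.* Define the clocks and blocks using $\alpha_k=a(k+1)^{-\kappa}$, and let $\mathcal F_k$ be the history up to $X_k$. The step size at state $x$ is $\alpha_kb_k(x)$, where
$$b_k(x)=\mathbb 1\{X_k=x\}\big((k+1)/n_k(x)\big)^\kappa$$
is $\mathcal F_k$-measurable. Almost surely $n_k(x)/k\to p(x)$, so eventually $b_k(x)\le\bar b:=2/\min_xp(x)$.

The length of $J_n$ grows as a positive power of $n$, and the ratio of its largest to its smallest $\alpha_k$ tends to 1. For a finite irreducible chain, the probability that an occupation frequency deviates from $p$ by a fixed amount is exponentially small in the length of the window. By the Borel–Cantelli lemma, the frequency of $x$ in $J_n$ tends to $p(x)$ almost surely. Therefore, almost surely,
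$$\sum_{k\in J_n}\alpha_kb_k(x)\to p(x)^{1-\kappa},\qquad\frac1{v_n}\sum_{k\in J_n}\alpha_k^2b_k(x)^2\to p(x)^{1-2\kappa}.\tag{10}$$

*Convergence to $\Lambda$.* Define $E$ and $M$ as before, but with weight $\alpha_k(b_k(x)\wedge\bar b)$ at state $x$. Their values at the grid points are martingales, and after an almost surely finite time the truncation has no effect. Azuma's inequality gives $e_n\to0$ almost surely. By (10), Lemma 20 applies from a random integer time onwards, with $\underline b=\min_xp(x)/2$. Hence $\operatorname{dist}(\theta_k,\Lambda)\to0$ almost surely. The proof of Proposition 13 is pathwise, and is unaffected by a non-negative weight that multiplies both $h_u$ and $f_c$. So (5) holds almost surely for all large $k$.

*The limit law.* Let $\Sigma'$ be $\Sigma$ with its block at each $x$ multiplied by $p(x)^{1-2\kappa}$. Components of $M$ at different states have zero covariation. By (10) and $v_n\to0$, the predictable covariation of $M$ over $[s,s+t]$ tends to $t\Sigma'$ almost surely as $s\to\infty$. The FCLT shows that $M^{[s]}$ converges in law to a Brownian input with covariance $\Sigma'$. Proposition 9 holds for this input by the same proof, with $T_\star$ divided by $\min_xp(x)^{1-2\kappa}$. Call its invariant law $\mu'$. The argument following (5) gives convergence of $\theta_k$ in distribution to $\mu'$.

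*The limit set.* Multiplying blocks by positive numbers does not change the range of a block-diagonal matrix. So $\mathcal S$ is unchanged, and the last statement of Proposition 9 gives $\operatorname{supp}\mu'=\Lambda_\star$. The increments of $M$ at each state lie in the range of the corresponding block, so almost surely $M^{[s]}\in\mathcal S$ for all $s$.

Conditioning on an event $A\in\mathcal F_j$ of positive probability preserves all the almost sure statements above, and the martingale property after time $j$. Convergence in law to $\mu'$ therefore also holds under $\mathbb P(\cdot|A)$. This gives (6) with $\mu'$ in place of $\mu$, and the rest of the proof of Lemma 14 applies without change. ∎
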